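# Optimal importance sampling in hidden Markov models via Jensen's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuh and Hu gave a tilting formula for bootstrapping a finite-state hidden Markov model, and showed that it has the least asymptotic variance in a locally asymptotically normal (LAN) family of resampling schemes. We give a short, self-contained proof of their theorem. The lower bound is Jensen's inequality, applied at the fixed point that defines the tilt. That the formula attains the bound follows from one martingale identity, which also supplies the central limit theorem and the convergence of the actual variances. The argument bounds the loss incurred by any other scheme in the family.

## 1. Introduction

Hidden Markov models are a standard tool for dependent data in speech processing, biology and engineering; see Cappé *et al.* [3]. Bickel *et al.* [2] proved that the maximum likelihood estimator (MLE) is asymptotically normal. When the normal approximation is too coarse one turns to the bootstrap. Every replication then requires a new fit of the model, so it pays to keep the number of replications small.

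Importance sampling was brought to the bootstrap by Johns [12] and Davison [4], developed by Do and Hall [5], and extended to vector parameters by Fuh and Hu [6]. For hidden Markov models, Fuh and Hu ([7], Theorem 1) identified the best resampling scheme in a LAN family. It is an exponential tilt, corrected by the solution of a Poisson equation. Fuh *et al.* [8] later treated general state spaces, which we do not consider.

The proof in [7] has three stages. The solution of a Gaussian minimization problem is quoted from [6]. The form of an optimal tilt is then derived from the equality case of the Cauchy–Schwarz inequality, by matching coefficients of transition counts. Finally, the tilt is shown to be LAN. This last stage uses a Taylor expansion, the central limit theorem for Markov random walks and a separately proved formula for their asymptotic variance.

We verify the formula directly. The fixed point equation for the tilt says that a certain random vector has conditional mean zero, and Jensen's inequality turns this into a lower bound for all competitors at once. Nothing has to be derived about their form. The Poisson equation says that the exponents of the tilt are martingale differences, so orthogonality replaces the variance formula. The remaining limit theory comes from a single identity, $\mathrm E[e^{zW_n}/\Pi_n(z)]=1$. Imaginary $z$ gives the central limit theorem, $z=-1$ describes the likelihood ratio, and $z=2$ gives uniform integrability, a point left implicit in [7]. The only limit theorems we borrow are the convergence of the occupation frequencies of a finite chain and textbook facts on weak convergence.

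The ingredients have precedents. The martingale decomposition is that of Gordin and Lifšic [10]. Dividing by a product of conditional characteristic functions is a classical device; see Jakubowski [11]. For $z=-1$, our expansion of that product corresponds to the Taylor expansion in [7], Appendix A.1. Convexity of the second moment in a Gaussian mean shift was exploited by Arouna [1] and by Jourdain and Lelong [13], and our Jensen step is an integrated form of it; see Fuh *et al.* [9] for other exponential families. Our contribution is the short route from these ideas to the theorem.

Section 2 describes the model and the optimization problem. Section 3 states and proves the theorem, and Section 4 discusses its scope. One elementary expansion is carried out in the Appendix.

## 2. Resampling a hidden Markov model

### 2.1. The model and the statistic

The original sample, of size $m$, and its MLE $\hat\theta\in\mathbb R^\kappa$ are fixed throughout. The symbols $P$ and $\mathrm E$ refer to the fitted model, and limits are taken as the bootstrap sample size $n$ tends to infinity.

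Under $P$, let $\{X_t,t\ge0\}$ be an irreducible Markov chain on $\{1,\dots,d\}$ with transition matrix $[p_{ij}]$, started from its stationary distribution $\pi$. Given the chain, the observations $Y_1,Y_2,\ldots\in\mathbb R^\ell$ are independent, and $Y_t$ has density $f_{X_t}$ with respect to a $\sigma$-finite measure $\nu$. We assume $\mathrm E|Y_1|^2<\infty$ and write $\mathrm E_i$ for expectation given $X_0=i$. Put

$$\mu=\mathrm EY_1,\qquad S_n=\sum_{t=1}^nY_t,\qquad U_n=\frac{S_n-n\mu}{\sqrt n},\qquad \Sigma=\lim_{n\to\infty}\mathrm E\,U_nU_n^{\mathrm T}.$$

The limit exists by (3.7) below.

The setting of [7], Section 3.1, is that $\hat\theta=g(S_m/m)$ for a smooth function $g$. Let $J$ be the Jacobian of $g$ at $\mu$, let $V=J\Sigma J^{\mathrm T}$ be nonsingular, and put $H=V^{-1/2}J$. The bootstrap statistic is $T_n=\sqrt n\,(V^*)^{-1/2}(\hat\theta^*-\hat\theta)$, where $\hat\theta^*=g(S_n/n)$ and $V^*$ are consistent for $\hat\theta$ and $V$. By the delta method,

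$$T_n=HU_n+o_P(1),\qquad H\Sigma H^{\mathrm T}=I_\kappa. \tag{2.1}$$

We use nothing else about $T_n$, so the linearized statistic in [7], (3.2), is covered too. Fuh and Hu attribute the existence of $g$ to the regularity conditions of [2]. An MLE need not be a function of the sample mean, so we treat this as part of the setting. Their tilting formula contains $J$ and is not defined without it.

### 2.2. Importance sampling in a LAN family

Let $A\subset\mathbb R^\kappa$ be a Borel set of positive Lebesgue measure. The target is $u_n=P(T_n\in A)$. A *scheme* $Q$ specifies, for each large $n$, a law $Q_n$ of $(X_0,\dots,X_n,Y_1,\dots,Y_n)$ that dominates the law under $P$. Write $L_n=\log(\mathrm dP/\mathrm dQ_n)$. The average of $B$ independent copies of $1_A(T_n)e^{L_n}$ drawn under $Q_n$ has mean $u_n$ and variance

$$B^{-1}\{v_n(Q)-u_n^2\},\qquad\text{where } v_n(Q)=\mathrm E[1_A(T_n)e^{L_n}]. \tag{2.2}$$

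The class $\mathcal C$ of [7] consists of the schemes with the following properties.

(C1) $Q_n$ is a hidden Markov model whose transition probabilities $q_{ij}$ and densities $h_j$ satisfy $q_{ij}h_j(y)=p_{ij}f_j(y)\exp\{-[c_{ij}(y)+o(1)]/\sqrt n\}$ for some functions $c_{ij}$.

(C2) Under $P$, the pair $(U_n,L_n)$ has a jointly normal limit in law, and the limit $L$ of $L_n$ satisfies $\mathrm EL=\frac12\operatorname{var}L$.

(C3) The $o(1)$ terms in (C1) add no randomness to this limit.

We read (C3) as it is verified in [7], Appendix A.1, where these terms supply the constant $\mathrm EL$. Of a competing scheme we shall require only (C2).

Under (C2), $(T_n,L_n)$ converges in law to a normal vector $(N,L)$. The vector $N$ is standard normal, as we prove in Section 3.2. The *asymptotic variance* of $Q$ is (2.2) evaluated at this limit. Since $u_n$ does not depend on $Q$, the quantity to be minimized is, as in [7], (3.7),

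$$v(Q)=\mathrm E[1_A(N)e^L]. \tag{2.3}$$

## 3. The optimal tilting formula

### 3.1. A lower bound in the Gaussian limit

**Lemma 1.** *Let $N$ be standard normal in $\mathbb R^\kappa$. Exactly one vector $b$ satisfies*

$$b=-\tfrac12\,\mathrm E(N\mid N\in A-b). \tag{3.1}$$

*Put $v^\circ=e^{|b|^2}P(N\in A-b)$. If $(N,L)$ is jointly normal and $\mathrm EL=\frac12\operatorname{var}L$, then*

$$\mathrm E[1_A(N)e^L]\ge v^\circ e^{\tau^2/2},\qquad\text{where }\tau^2=\operatorname{var}(L-b^{\mathrm T}N), \tag{3.2}$$

*with equality if $\tau=0$.*

**Proof.** Let $F(a)=e^{|a|^2}P(N\in A-a)$. Shifting the normal density by $r$ gives

$$F(a+r)=F(a)\,e^{|r|^2/2}\;\mathrm E\big[e^{r^{\mathrm T}(N+2a)}\bigm|N\in A-a\big]. \tag{3.3}$$

The case $a=0$ shows that $F$ is smooth and, by Jensen's inequality, that it tends to infinity at infinity. So $F$ has a minimizer. Differentiating (3.3) at $r=0$ shows that the minimizer solves (3.1).

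Conversely, let $b$ solve (3.1). Then $N+2b$ has mean zero given $N\in A-b$, and Jensen's inequality in (3.3) gives

$$F(b+r)\ge F(b)\,e^{|r|^2/2}. \tag{3.4}$$

In particular, $b$ is unique.

Now take $a=\operatorname{cov}(N,L)$. The variable $L-a^{\mathrm T}N$ is independent of $N$. If its variance is $\rho^2$, its mean is $(|a|^2+\rho^2)/2$. Therefore

$$\mathrm E[1_A(N)e^L]=e^{\rho^2+|a|^2/2}\,\mathrm E[1_A(N)e^{a^{\mathrm T}N}]=e^{\rho^2}F(a).$$

Since $\tau^2=\rho^2+|a-b|^2$ and $F(b)=v^\circ$, this identity and (3.4) give (3.2), with equality if $\tau=0$. □

The vector $b$ is the one called $\Sigma_L$ in [7].

### 3.2. Verification of the tilting formula

Let $\delta_1,\dots,\delta_d\in\mathbb R^\ell$ solve the Poisson equation

$$\delta_i-\sum_jp_{ij}\delta_j=\mathrm E_iY_1-\mu,\qquad i=1,\dots,d. \tag{3.5}$$

A solution exists because the right side has $\pi$-mean zero and, by irreducibility, the range of $I-[p_{ij}]$ is the orthogonal complement of $\pi$.

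Put $\xi_t=Y_t-\mu-\delta_{X_{t-1}}+\delta_{X_t}$. The $\delta$'s telescope, so

$$n^{-1/2}\sum_{t=1}^n\xi_t=U_n+n^{-1/2}(\delta_{X_n}-\delta_{X_0}). \tag{3.6}$$

Equation (3.5) says that $\mathrm E_i\xi_1=0$ for all $i$. Thus the $\xi_t$ are stationary martingale differences, and the left side of (3.6) has covariance $\mathrm E\xi_1\xi_1^{\mathrm T}$ for every $n$. The last term of (3.6) tends to zero uniformly, and hence

$$\Sigma=\mathrm E\,\xi_1\xi_1^{\mathrm T}. \tag{3.7}$$

The tilting formula of Fuh and Hu is

$$c^\circ_{ij}(y)=b^{\mathrm T}H(y-\mu-\delta_i+\delta_j),\qquad C_{ij}=\int e^{-c^\circ_{ij}(y)/\sqrt n}f_j(y)\,\nu(\mathrm dy), \tag{3.8}$$

$$q_{ij}=\frac{p_{ij}C_{ij}}{\sum_kp_{ik}C_{ik}},\qquad h_j(y)=C_{ij}^{-1}e^{-c^\circ_{ij}(y)/\sqrt n}f_j(y). \tag{3.9}$$

The index $i$ cancels from $h_j$. In [7], (3.14), the two $\delta$'s are printed with the opposite signs. The signs in (3.8) are those used in (3.11) and Appendix A.1 of that paper.

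The next lemma contains all the limit theory we need. Its proof is in the Appendix.

**Lemma 2.** *Let $\eta_t=\eta(X_{t-1},X_t,Y_t)$ be real, with $\mathrm E_i\eta_1=0$ for all $i$ and $s^2=\mathrm E\eta_1^2<\infty$. Let $z\in\mathbb C$ satisfy $\mathrm E|e^{\varepsilon z\eta_1}|<\infty$ for some $\varepsilon>0$. Put*

$$W_n=n^{-1/2}\sum_{t=1}^n\eta_t,\qquad \phi_i(w)=\mathrm E_ie^{w\eta_1},\qquad \Pi_n(z)=\prod_{t=1}^n\phi_{X_{t-1}}(z/\sqrt n).$$

*Then $\phi_i(z/\sqrt n)=1+O(1/n)$, and $\Pi_n(z)\to e^{z^2s^2/2}$ almost surely. There is a constant $K$ such that, for all large $n$, we have $K^{-1}\le|\Pi_n(z)|\le K$ and*

$$\mathrm E\big[e^{zW_n}/\Pi_n(z)\big]=1. \tag{3.10}$$

For purely imaginary $z$ the condition on $z$ is automatic and $|e^{zW_n}|=1$. By (3.10) and bounded convergence,

$$\big|e^{-z^2s^2/2}\,\mathrm Ee^{zW_n}-1\big|\le\mathrm E\big|e^{-z^2s^2/2}-\Pi_n(z)^{-1}\big|\to0. \tag{3.11}$$

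So $W_n$ is asymptotically normal with mean zero and variance $s^2$. Apply this to every linear combination of the coordinates of $\xi_t$. By (3.6) and (3.7), $U_n$ is asymptotically normal with mean zero and covariance $\Sigma$. By (2.1), $T_n$ is asymptotically standard normal.

We can now prove the theorem. Part (a) contains Theorem 1 of [7], and part (b) transfers it to the actual variances (2.2).

**Theorem 1.** *Assume (2.1), and that the $C_{ij}$ are finite for large $n$, so that (3.9) is defined. Let $Q^\circ$ be the following scheme, with log-likelihood ratio $L_n^\circ$.*

(i) *Draw $X_0$ from $\pi$ and run the chain for $n$ steps with transition matrix $[q_{ij}]$.*

(ii) *Draw each $Y_t$ from $h_{X_t}$, and compute $T_n$.*

(iii) *Average $1_A(T_n)e^{L_n^\circ}$ over $B$ independent runs.*

*Then the following hold.*

(a) *$Q^\circ$ belongs to $\mathcal C$ and minimizes the asymptotic variance there. More precisely, $v(Q^\circ)=v^\circ$, and every scheme $Q$ satisfying* (C2) *has*

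$$v(Q)\ge v^\circ e^{\tau^2/2},$$

*where $\tau^2$ is the variance of the limit law of $L_n-L_n^\circ$. Moreover, $v(Q)=v^\circ$ if and only if $L_n-L_n^\circ\to0$ in probability.*

(b) *Suppose also that $\partial A$ is Lebesgue null and that $Y_1$ has a finite moment generating function near the origin. Then every scheme $Q$ satisfying* (C2) *has*

$$\lim_{n\to\infty}v_n(Q^\circ)=v^\circ\le v(Q)\le\liminf_{n\to\infty}v_n(Q).$$

**Proof.** Use Lemma 2 with $\eta_t=b^{\mathrm T}H\xi_t$. By (3.7) and (2.1), $s^2=|b|^2$.

(a) The denominator of $q_{ij}$ is $\phi_i(-1/\sqrt n)$, so the lemma applies with $z=-1$, and

$$\frac{p_{ij}f_j(y)}{q_{ij}h_j(y)}=e^{c_{ij}^\circ(y)/\sqrt n}\,\phi_i(-1/\sqrt n)$$

wherever the numerator is positive. This is (C1), with the $o(1)$ term equal to $\sqrt n\log\phi_i(-1/\sqrt n)=O(n^{-1/2})$. Multiplying along the path and using (3.6), we get

$$L_n^\circ=W_n+\log\Pi_n(-1)=b^{\mathrm T}HU_n+\tfrac12|b|^2+R_n, \tag{3.12}$$

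where $R_n$ is uniformly bounded and tends to zero almost surely. This gives (C2), with limit $b^{\mathrm T}N+\frac12|b|^2$. It also gives (C3), because the $o(1)$ terms contribute $\log\Pi_n(-1)$, which tends to a constant. Hence $Q^\circ\in\mathcal C$, and $v(Q^\circ)=v^\circ$ by the equality case of Lemma 1.

If $Q$ satisfies (C2), then (3.12) shows that $L_n-L_n^\circ$ converges in law to $L-b^{\mathrm T}N-\frac12|b|^2$. The lower bound is therefore (3.2), and $v(Q)=v^\circ$ exactly when $\tau=0$. In that case $\mathrm EL=\frac12\operatorname{var}L=\frac12|b|^2$. So $\tau=0$ if and only if the limit of $L_n-L_n^\circ$ is zero.

(b) Since $P(N\in\partial A)=0$, the variable $1_A(T_n)e^{L_n}$ converges in law to $1_A(N)e^L$. Fatou's lemma gives $\liminf v_n(Q)\ge v(Q)$. Lemma 2 now applies with $z=2$ as well as $z=-1$. With $K$ the larger of the two constants,

$$\mathrm Ee^{2L_n^\circ}=\mathrm E\big[e^{2W_n}\Pi_n(-1)^2\big]\le K^3\,\mathrm E\big[e^{2W_n}/\Pi_n(2)\big]=K^3$$

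for large $n$. Thus $1_A(T_n)e^{L_n^\circ}$ is uniformly integrable, and $v_n(Q^\circ)\to v^\circ$. □

## 4. Scope of the tilting formula

The following remarks are not needed for the proof.

*Uniqueness of the exponent.* The derivation in [7] also concludes that an optimal exponent has the form (3.8). This follows from part (a). Let $Q\in\mathcal C$ be optimal, with an exponent $c$ that is square integrable and conditionally centered, as in [7], (3.12). Take $\eta=c-c^\circ$. By (C3) and part (a), $W_n$ tends to a constant in probability. By (3.11), its limit law has variance $\mathrm E\eta_1^2$. Hence $c=c^\circ$ almost surely.

*Other weights and initial laws.* Like the calculations in [7], ours use the likelihood ratio of the whole simulated path. One could use the ratio for $Y_1,\dots,Y_n$ alone. Since $U_n$ is a function of the observations, this only replaces $R_n$ in (3.12) by $-\log\mathrm E(e^{-R_n}\mid Y_1,\dots,Y_n)$, which is again uniformly bounded and tends to zero in probability. The variance comparisons of Theorem 1 therefore remain true, with (C2) read for the weights in use. For the same reason, $X_0$ may be drawn from any distribution that converges to $\pi$, such as the stationary distribution of $[q_{ij}]$.

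*The conditions in part (b).* The exponential moment condition is the one imposed in [7], Appendix A.3. Neither it nor the condition on $\partial A$ can simply be omitted from (b).

First, let the observations be integers and let $T_n=HU_n$. All the $T_n$ take values in one countable set. Removing that set from $A$ makes every $v_n$ zero and leaves $v^\circ>0$ unchanged.

Second, let the $Y_t$ be independent and identically distributed real variables with mean zero and variance one, bounded above and with a polynomial left tail. Take $T_n=U_n$ and $A=(-\infty,-2]\cup[1,\infty)$. Since $\mathrm E(N\mid N\in A)>0$, (3.3) gives $F'(0)>0$ and $F(r)>F(0)$ for $r>0$. So $b<0$, and the scheme is defined. However, $\mathrm Ee^{bU_n}=\infty$, while $e^{bU_n}$ is bounded on $\{U_n\notin A\}$. Hence $v_n(Q^\circ)=\infty$ for every $n$.

## Appendix

### A.1. Proof of Lemma 2

Every $\pi_i$ is positive, so the moment assumptions hold under each $\mathrm E_i$. For complex $w$ we have $|e^w-1-w|\le\frac12|w|^2\max(1,|e^w|)$. Thus, once $n^{-1/2}\le\varepsilon/2$,

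$$n\big|e^{z\eta_1/\sqrt n}-1-z\eta_1/\sqrt n\big|\le\tfrac12|z|^2\eta_1^2\max\big(1,|e^{\varepsilon z\eta_1/2}|\big).$$

The right side is at most a constant times $\eta_1^2+|e^{\varepsilon z\eta_1}|$, so it is integrable. Since $\mathrm E_i\eta_1=0$, dominated convergence gives

$$n\{\phi_i(z/\sqrt n)-1\}\to\tfrac12z^2\,\mathrm E_i\eta_1^2.$$

With the principal branch of the logarithm, $n\log\phi_i(z/\sqrt n)$ has the same limit.

Let $n_i$ count the visits to $i$ among $X_0,\dots,X_{n-1}$. Then

$$\Pi_n(z)=\exp\Big\{\sum_{i=1}^d\frac{n_i}{n}\cdot n\log\phi_i(z/\sqrt n)\Big\}.$$

The frequencies $n_i/n$ lie in $[0,1]$, which gives the two-sided bound on $|\Pi_n(z)|$. They converge almost surely to $\pi_i$, which gives the limit $e^{z^2s^2/2}$.

Finally, $e^{zW_n}/\Pi_n(z)$ is the product over $t$ of the factors $e^{z\eta_t/\sqrt n}/\phi_{X_{t-1}}(z/\sqrt n)$. Given the path up to time $t-1$, the $t$th factor has mean one and bounded absolute mean. Conditioning successively for $t=n,\dots,1$ gives (3.10). □

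## References

[1] Arouna, B. (2004). Adaptative Monte Carlo method, a variance reduction technique. *Monte Carlo Methods Appl.* **10** 1–24.

[2] Bickel, P.J., Ritov, Y. and Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* **26** 1614–1635.

[3] Cappé, O., Moulines, E. and Rydén, T. (2005). *Inference in Hidden Markov Models.* New York: Springer.

[4] Davison, A.C. (1988). Discussion of the papers by Hinkley and DiCiccio and Romano. *J. R. Statist. Soc. B* **50** 356–357.

[5] Do, K.-A. and Hall, P. (1991). On importance resampling for the bootstrap. *Biometrika* **78** 161–167.

[6] Fuh, C.-D. and Hu, I. (2004). Efficient importance sampling for events of moderate deviations with applications. *Biometrika* **91** 471–490.

[7] Fuh, C.-D. and Hu, I. (2007). Estimation in hidden Markov models via efficient importance sampling. *Bernoulli* **13** 492–513. arXiv:0708.4152.

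[8] Fuh, C.-D., Jia, Y. and Kou, S. (2023). A general framework for importance sampling with Markov random walks. arXiv:2311.12330.

[9] Fuh, C.-D., Teng, H.-W. and Wang, R.-H. (2013). Efficient importance sampling for rare event simulation with applications. arXiv:1302.0583.

[10] Gordin, M.I. and Lifšic, B.A. (1978). The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* **19** 392–394.

[11] Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.* **14** 902–915.

[12] Johns, M.V. (1988). Importance sampling for bootstrap confidence intervals. *J. Amer. Statist. Assoc.* **83** 709–714.

[13] Jourdain, B. and Lelong, J. (2009). Robust adaptive importance sampling for normal random vectors. *Ann. Appl. Probab.* **19** 1687–1718.
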